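# Skills without Cloning: Minimax Offline Hierarchical Reinforcement Learning in Linear MDPs

Claude

*Autonomous unpublished manuscript*

## Abstract

Logged behavior often consists of skills that last several steps. Yang et al. (2023) bound the suboptimality of hierarchical offline learning in linear MDPs by the sum of an offline error, a primitive error and a representation error. We give an algorithm that has no primitive error and whose leading offline term is smaller by a factor of the dimension. Its representation term is smaller by a factor of order the skill length. It uses no skill labels, no class of candidate skills and no skill-level features. When the skills are nearly lossless, we prove a matching lower bound, which determines the minimax sample complexity up to logarithms. Our rate has an additional term caused by rare skills, and we show that no learner given only the one-step features can avoid it. We also show that the full benefit of long skills can disappear when the skills are lossy.

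## 1 Introduction

Offline reinforcement learning (RL) becomes harder as the horizon grows, because estimation errors accumulate and cannot be corrected by interaction. A common remedy is to group actions into skills of length $c$. This shortens the decision horizon from $H=1/(1-\gamma)$ to $H_c=1/(1-\gamma^c)$.

Yang et al. (2023) study this remedy in $d$-dimensional linear MDPs. They clone skills from a finite class $\Pi$ and run pessimistic value iteration (PEVI) over them. For $N$ segments and rewards in $[0,1]$, their Theorem 1 states

$$
\mathrm{SubOpt}\le \tilde O\Big(HH_c\sqrt{\tfrac{c^\dagger d^3}{N}}\Big)+\gamma c(c+1)HH_c\Big(\varepsilon_\Omega+\sqrt{\tfrac{\ln(|\Pi|/\delta)}{N}}\Big) \tag{1}
$$

with probability $1-2\delta$. Here $c^\dagger$ measures coverage of the skill-level features, and $\varepsilon_\Omega$ measures how lossy the skills are.

The cloning term in (1) is at least of order $cH^2/\sqrt N$, so it can erase the gain in the first term. Moreover, PEVI needs the skill-level features, which depend on the unknown dynamics. We therefore ask:

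> *How many unlabeled segments of length $c$ are necessary and sufficient to match the best hierarchical policy?*

We first prove

$$
\mathrm{SubOpt}\le \tilde O\Big(HH_c\sqrt{\tfrac{c^\dagger d}{N}}+\tfrac{H^2(B+c^\dagger H_c)d}{N}\Big)+2H^2\varepsilon_\Omega , \tag{2}
$$

where $B$ bounds the weight that a single segment must carry. For fixed $d$ and $c^\dagger$, and $c\le H$, the coefficient of $N^{-1/2}$ falls from order $cH^2$ to order $H^2/c$.

We then show that, for nearly lossless skills and small accuracy $\varepsilon$, the minimax number of segments is

$$
\tilde\Theta\Big(\frac{c^\dagger dH^2H_c^2}{\varepsilon^2}+d\min\Big\{\frac{BH^2}{\varepsilon},\frac{c^\dagger H^4}{\varepsilon^2}\Big\}\Big).
$$

A term of the second kind cannot be avoided: no learner given only the one-step features satisfies (1). Our results are statistical, and we do not claim that the algorithm is computationally efficient.

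## 2 Related Work

**Offline RL.** PEVI is due to Jin et al. (2021). Zanette et al. (2021) and Xie et al. (2021) pair a pessimistic critic with an exponential-weights actor, and we build on that template. Zanette et al. (2021) and Neu and Okolo (2024) need only the comparator's mean feature to be covered.

These analyses do not use variances. With coverage $\kappa$, they call for at least of order $\kappa dH^4/\varepsilon^2$ transitions. Counting all $c\le H$ transitions of each segment, this is $\kappa dH^3H_c/\varepsilon^2$ segments, a factor of order $c$ above our leading term.

The variance-weighted methods of Yin et al. (2022) and Xiong et al. (2023) assume coverage of every feature direction. The horizon-free bound of Wang et al. (2024) uses a model class and a Hellinger-type concentrability coefficient. Skill-level feature coverage implies neither assumption.

**Variance-aware estimation.** Our confidence set follows the testing approach of Zhang et al. (2021) and the betting approach of Li and Jun (2025). Total-variance arguments go back to Azar et al. (2013). Xi and Xie (2026) give a residual-dependent version, of which our Lemma 2 is the $c$-step form. They also use the ratio $I$ that appears in Lemma 4. They gain a horizon factor with a generative model and prove that isolated offline transitions do not allow this gain. Controlling variance through a reference value function is also standard (see Xiong et al. 2023). Our new device is a stopping action that keeps the actor-critic iterates near the reference.

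**Hierarchical learning.** Options are due to Sutton et al. (1999). Nachum et al. (2019) and Ajay et al. (2021) bound the loss caused by learned abstractions, and Li et al. (2025) characterize the bias of action chunking. Wibault et al. (2026) apply tabular sample bounds to each level of a hierarchy. We know of no earlier minimax rate under skill-level feature coverage.

## 3 Preliminaries

Consider a discounted MDP with rewards in $[0,1]$ of mean $r(s,a)$. The state, action and skill sets $\mathcal S,\mathcal A,\mathcal Z$ are finite. Their sizes enter our bounds only through $\ln\ln(|\mathcal A|+1)$. We write $J(\pi)$ for the return from the initial distribution and $\mathrm{SubOpt}(\pi)=J(\pi^*)-J(\pi)$. The letter $C$ denotes absolute constants that may change between occurrences.

**Definition 1 (Linear MDP; Jin et al. 2020).** There is a known map $\Phi:\mathcal S\times\mathcal A\to\mathbb R^d$ such that $r=\Phi^\top\omega$ and $P(s'\mid\cdot,\cdot)=\Phi^\top\nu(s')$ for unknown $\omega$ and $\nu$.

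Yang et al. display the kernel in mixture form. Their regression and their coverage condition involve only $\Phi$ and presuppose Definition 1, so we adopt it.

A skill $z$ draws actions from $\beta(\cdot\mid s,z)$ for $c$ steps. We call such skills Markov. We also allow $\beta$ to depend on the history within the segment, which covers the open-loop flow decoder of Yang et al.

The data are $N$ independent segments. Each one draws $(s_0,z)\sim\mu$, runs $z$, and records $(s_t,a_t,r_t,s_{t+1})_{t<c}$. The learner does not observe $z$ and knows neither $\beta$ nor $\mu$. Plain $\mathbb E$ denotes expectation over one segment. Define

$$
[f]=\sum_{t<c}\gamma^tf(s_t,a_t),\qquad h=[1]=H/H_c,\qquad \Phi_c(s,z)=\mathbb E\big[[\Phi]\mid s_0=s,z\big].
$$

Note that $\min(c,H)/2\le h\le\min(c,H)$.

Let $\pi^*_\beta$ be the optimal policy among those that select a skill every $c$ steps. Let $V^*_\beta$ be its value function and $\mathbb E^*_s$ its expectation from state $s$. The *representation gap* is
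$$\rho_\beta=\max_s\big(V^*(s)-V^*_\beta(s)\big).$$

**Definition 2 (Coverage).** Let $\kappa\ge1$ and $B\in[1,\infty]$. A signed weight $w(s_0,z)$ is *admissible* if $\mathbb Ew^2\le\kappa$ and $|w|\le B$. The data have $(\kappa,B)$-coverage if for every $s$ some admissible $w$ satisfies

$$
\mathbb E^*_s\sum_{t\ge0}\gamma^t\Phi(s_t,a_t)=H_c\,\mathbb E[w\Phi_c].
$$

This follows from the coverage condition behind (1). Let $d_s$ be the normalized discounted state-skill occupancy of $\pi^*_\beta$ from $s$. Put $\Sigma_s=\mathbb E_{d_s}\Phi_c\Phi_c^\top$ and $\Sigma=\mathbb E_\mu\Phi_c\Phi_c^\top$, and let $\Sigma_{\mathcal D}$ be the empirical version of $\Sigma$.

**Proposition 1.** Suppose $\Sigma_s\preceq c^\dagger\Sigma$ for all $s$. Then the data have $(c^\dagger,\sqrt{c^\dagger\Lambda})$-coverage, where $\Lambda=\max_{\operatorname{supp}\mu}\Phi_c^\top\Sigma^+\Phi_c$. If instead $\Sigma_s\preceq c^\dagger\Sigma_{\mathcal D}$ with probability at least $1/2$, as under the hypothesis of Yang et al., the same holds with $2c^\dagger$.

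Finally, let $\mathcal Q$ be the compact convex set of $[0,H]$-valued functions that are linear in $\Phi$. Write

$$
V_Q=\max_{a\in\mathcal A}Q(\cdot,a),\qquad TV=r+\gamma PV,\qquad \sigma_V^2=1+PV^2-(PV)^2 .
$$

If $0\le V\le H$, then $TV$, $PV$ and $PV^2/H$ all belong to $\mathcal Q$.

## 4 Theoretical Analysis

Our learner never estimates $\beta$, so the error has two parts:

$$
\mathrm{SubOpt}(\hat\pi)=\underbrace{J(\pi^*)-J(\pi^*_\beta)}_{\text{representation error}}+\underbrace{J(\pi^*_\beta)-J(\hat\pi)}_{\text{offline error}} .
$$

A standard simulation argument bounds the first part with no factor of $c$. We require the approximation condition from every start state, but only for $\pi^*$.

**Lemma 1.** Suppose that for every $s$ some Markov skill $z$ satisfies
$$\mathbb E_{\pi^*}\big[\mathrm{TV}(\pi^*(\cdot\mid s_k),\beta(\cdot\mid s_k,z))\mid s_0=s\big]\le\varepsilon_\Omega\quad\text{for all }k<c.$$
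Then $\rho_\beta\le H^2\varepsilon_\Omega$. If rewards depend only on the state, as in the proof of Yang et al., the distance may be taken between the induced next-state laws.

The gain in the second part comes from the next lemma. For a greedy value function with small residual, the total variance of a whole segment is of order $H^2$, which is the worst-case variance of one transition.

**Lemma 2.** Let $Q\in\mathcal Q$, $V=V_Q$ and $\Delta=TV-Q$. For every $(s_0,z)$,
$$\mathbb E\big[[\sigma_V^2]\mid s_0,z\big]\le4H^2+2H\,\mathbb E\big[[|\Delta|]\mid s_0,z\big].$$

Section 5 turns this into an algorithm. Put $K=\lceil2NH^2\ln(|\mathcal A|+1)\rceil$ and $\iota=\ln(2cK/\delta)$.

**Theorem 1.** Assume $(\kappa,B)$-coverage. Run Algorithm 1 with inputs $\delta\in(0,1)$, $\varepsilon\in(0,H]$ and $\rho\in[\rho_\beta,H]$. If

$$
N\ge Cd\iota\left(\frac{\kappa H^2H_c(H_c+\rho+\varepsilon)}{\varepsilon^2}+\min\Big\{\frac{BH^2}{\varepsilon},\frac{\kappa H^4}{\varepsilon^2}\Big\}\right), \tag{3}
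$$

then with probability at least $1-\delta$ we have $V^{\hat\pi}(s)\ge V^*_\beta(s)-\varepsilon$ for all $s$.

**Corollary 1.** With $\varepsilon$ chosen as a function of $N,\kappa,B$ and $\rho$, with probability at least $1-\delta$,

$$
\mathrm{SubOpt}(\hat\pi)\le2\rho+CHH_c\sqrt{\frac{\kappa d\iota}{N}}+C\frac{H^2(B+\kappa H_c)d\iota}{N}.
$$

Proposition 1 and Lemma 1 then give (2), on taking $\rho=\min\{H,H^2\varepsilon_\Omega\}$. The next result shows that both terms of (3) are needed.

**Theorem 2.** Let $\gamma\ge1/2$, $c\ge1$, $d\ge6$, $B^2\ge\kappa\ge100$ and $\varepsilon\le H/30$. Suppose

$$
N\le \frac dC\left(\frac{\kappa H^2H_c^2}{\varepsilon^2}+\min\Big\{\frac{BH^2}{\varepsilon},\frac{\kappa H^4}{\varepsilon^2}\Big\}\right).
$$

Then every learner has $\mathrm{SubOpt}>\varepsilon$ with probability at least $1/4$ on some instance with $(\kappa,B)$-coverage. The instance has Markov skills, $\rho_\beta=0$, and $\Sigma_s\preceq\kappa\Sigma$ for all $s$. This holds even if $\beta$, $\mu$ and the labels are revealed.

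In this parameter range, Theorems 1 and 2 match up to $\iota$ whenever $\rho,\varepsilon\le H_c$. So "nearly lossless" means $\rho_\beta\le H_c$, and there the input $\rho=H_c$ costs only a constant factor.

At fixed $\kappa$ and $B$, small $\varepsilon$ and $c\le H$, the required number of segments falls as $c^{-2}$. Even the required number of transitions falls as $c^{-1}$. If $B$ is unrestricted, the minimax rate is $\tilde\Theta(\kappa dH^4/\varepsilon^2)$ for every $c$. Assuming empirical coverage does not remove this obstacle.

**Proposition 2.** Let $\delta=1/10$, let $H$ be a large integer, and set $c=H$ and $N=H^8$. There are two instances with common $\Phi,\beta,\mu$, with $d=6$, $|\Pi|=1$ and $\varepsilon_\Omega=0$, and a number $c^\dagger$ such that:

1. In both instances, $\Sigma_s\preceq c^\dagger\Sigma_{\mathcal D}$ for all $s$ with probability at least $1-\delta/2$.
2. The right side of (1) is $O(\sqrt{\ln H})$.
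3. Every learner given $\Phi$, $\beta$ and the labeled data has $\mathrm{SubOpt}>H/30$ with probability at least $1/4$ on one of them.

Thus (1) cannot hold without extra information about the dynamics, such as the map $\Phi_c$.

The dependence of (3) on $\rho$ is also real.

**Theorem 3.** Let $2\le c\le H$, $d\ge6$, $B^2\ge\kappa\ge100$, $1\le\rho\le H/2$ and $\varepsilon\le1/50$. Suppose $N\le\kappa HH_c\rho^2/(C\varepsilon^2)$. Then every learner has offline error above $\varepsilon$ with probability at least $1/8$ on some instance with open-loop skills, $(\kappa,B)$-coverage and $\rho_\beta\le\rho$.

At $\rho=H/2$ this bound is of order $\kappa H^3H_c/\varepsilon^2$, which matches the first term of (3) for fixed $d$. Lossy skills can therefore raise the cost of matching $\pi^*_\beta$ by a factor of order $c$.

## 5 Method

### 5.1 A Variance-Adaptive Test

Let $\mathcal G$ be the class of functions

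$$
g=\frac{F_1-F_2}{12\big(1+(HF_3-F_4^2)_++H|F_1-F_2|\big)},\qquad F_1,\dots,F_4\in\mathcal Q .
$$

For a pair $(Q,V)$ and a logged transition $(s,a,r,s')$, put $\xi=r+\gamma V(s')-Q(s,a)$. Let $\tau=C_0d\iota$ for a large absolute constant $C_0$. The pair is *accepted* if

$$
\sum_{\text{all }Nc\text{ transitions}}\big(g(s,a)\xi-g(s,a)^2\xi^2\big)\le\tau\qquad\text{for all }g\in\mathcal G .
$$

The class $\mathcal G$ contains the correct inverse-variance weighting for every pair, so no variance has to be estimated.

### 5.2 Learning Options with a Stopping Action

Actor-critic iterates are not greedy, so Lemma 2 does not apply to them. We keep them close to $V^*$ instead. A ceiling $U$ bounds them from above. A stopping action $\bot$ with payoff $L$ bounds their average from below, because the actor has small regret against stopping.

**Algorithm 1.** Set $b=\rho+\varepsilon$ and $\eta=H^{-1}\sqrt{8\ln(|\mathcal A|+1)/K}$.

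1. **Envelope.** Let $\mathcal Q_0=\{Q\in\mathcal Q:(Q,V_Q)\text{ is accepted}\}$. Choose
$$\hat Q\in\arg\min_{Q\in\mathcal Q_0}\ \max_{Q'\in\mathcal Q_0,\ s}\big(V_Q(s)-V_{Q'}(s)\big).$$
Set $L=(V_{\hat Q}-2b)_+$ and $U=V_{\hat Q}+b$. Extend each $Q\in\mathcal Q$ by $Q(s,\bot)=L(s)$.

2. **Options.** For each start state $x$ and for $k=1,\dots,K$:
   - Set $\pi_k(a\mid s)\propto\exp\big(\eta\sum_{j<k}Q_j(s,a)\big)$ on $\mathcal A\cup\{\bot\}$.
   - Write $V_{k,Q}(s)=\sum_{a\in\mathcal A\cup\{\bot\}}\pi_k(a\mid s)Q(s,a)$.
   - Let $Q_k$ minimize $V_{k,Q}(x)$ over all $Q\in\mathcal Q$ such that $V_Q\le U$ and $(Q,V_{k,Q})$ is accepted. Put $V_k=V_{k,Q_k}$.

3. **Policy $\hat\pi$.** At state $x$, draw $k$ uniformly and follow the policy $\pi_k$ computed for $x$. When it selects $\bot$, which takes no time, repeat this step from the current state.

If a feasible set is empty, the output is arbitrary.

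## 6 Conclusion

We determined, up to logarithms, the sample complexity of offline learning from nearly lossless skills in linear MDPs. The cloning error is avoidable, while the cost of rare skills is not. Three questions remain open: the exact rate when $\rho$ or $\varepsilon$ exceeds $H_c$, adaptation to an unknown $\rho_\beta$, and a polynomial-time algorithm with the same guarantee.

## Appendix A: Auxiliary Lemmas

The first lemma avoids a union bound over start states.

**Lemma 3.** There is a nonrandom set $\mathcal W$ of at most $5^d$ admissible weights such that, for every $s$ and every $f$ linear in $\Phi$,
$$\mathbb E^*_s\sum_{t\ge0}\gamma^tf(s_t,a_t)\le2H_c\max_{w\in\mathcal W}\mathbb E\big[w[f]\big].$$

*Proof.* The set $\mathcal K=\{\mathbb E[w\Phi_c]:w\text{ admissible}\}$ is compact, convex and symmetric. A volume argument in its span gives $\mathcal K_0\subseteq\mathcal K$ with $|\mathcal K_0|\le5^d$ and $\mathcal K\subseteq\mathcal K_0+\frac12\mathcal K$. Hence the maximum of a linear functional on $\mathcal K$ is at most twice its maximum on $\mathcal K_0$. Take one weight for each point of $\mathcal K_0$ and apply Definition 2. ∎

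Let $\mathcal V$ consist of the functions $V_Q$ with $Q\in\mathcal Q$, together with the functions

$$
s\mapsto\frac{\sum_{a\in\mathcal A\cup\{\bot\}}e^{\eta'F(s,a)}Q(s,a)}{\sum_{a\in\mathcal A\cup\{\bot\}}e^{\eta'F(s,a)}},\qquad F(\cdot,\bot)=Q(\cdot,\bot)=(V_{Q'}-2b)_+,
$$

where $F,Q,Q'\in\mathcal Q$ and $\eta'\in[0,2K]$. This class is nonrandom and $[0,H]$-valued. It contains every $V_{k,Q}$, since $\mathcal Q$ is convex and $\eta K\le2K$.

Put $\alpha=\tau/N$ and $\bar B=\min\{B,\sqrt{\kappa/\alpha}\}$.

**Lemma 4.** With probability at least $1-\delta$, the following hold for all $V\in\mathcal V$.

(a) The pair $(TV,V)$ is accepted.

(b) Let $Q\in\mathcal Q$ be such that $(Q,V)$ is accepted, and let $w\in\mathcal W$. Put $\Delta=TV-Q$, $u=\min(|w|,\bar B)$, $X=\mathbb E[u[|\Delta|]]$ and $Y=\mathbb E[u^2[\sigma_V^2]]$. Then
$$\mathbb E\big[w[\Delta]\big]\le X+\alpha\bar BhH,\qquad X\le C\sqrt{\alpha Y}+C\alpha\bar BhH .$$

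*Proof.* **Exponential moments.** We construct four families of variables $M$ with $\mathbb Ee^M\le1$. Order the transitions, and at each one condition on the past, the label and the current $(s,a)$. Then $\xi$ has mean $\Delta$ and variance at most $2\sigma_V^2$. Also $|\xi|\le H$ and $|\Delta|\le H$, so $y=g\xi$ satisfies $|y|\le1/12$.

First let $Q=TV$ and $g\in\mathcal G$. Since $e^{y-y^2}\le1+y$ and $y$ is conditionally centered, $M_1=\sum(y-y^2)$ has $\mathbb Ee^{M_1}\le1$.

For general $Q$, take

$$
g=\frac{\Delta}{12(\sigma_V^2+H|\Delta|)}\in\mathcal G,\qquad I=\frac{\Delta^2}{\sigma_V^2+H|\Delta|}.
$$

The conditional mean of $y$ is $I/12$. Its conditional second moment is at most $g^2(2\sigma_V^2+\Delta^2)\le I/72$. Since $e^{-y+y^2}\le1-y+3y^2$, the conditional mean of $e^{-y+y^2}$ is at most $1-I/24$. Hence $M_2=\sum(I/24-y+y^2)$ has $\mathbb Ee^{M_2}\le1$.

Let $\hat X,\hat Y$ be the averages over the $N$ segments that correspond to $X,Y$. Any random variable $R\in[0,1]$ satisfies $\mathbb Ee^{-R}\le e^{-\mathbb ER/2}$ and $\mathbb Ee^R\le e^{2\mathbb ER}$. So we may also take

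$$
M_3=\frac{N(X/2-\hat X)}{\bar BhH},\qquad M_4=\frac{N(\hat Y-2Y)}{2\bar B^2hH^2}.
$$

**Uniformity.** Each $M_j$ is indexed by at most seven elements of $\mathcal Q$, a scalar in $[0,2K]$ and a weight in $\mathcal W$. It is Lipschitz in the continuous indices, in the supremum norm, with constant $(2cK)^{O(1)}$. Indeed, the denominators of $g$ and $I$ are at least one, the maximum and softmax maps are Lipschitz, $u/\bar B\le1$, and $K\ge NH^2$.

For $\epsilon\le H$, the set $\mathcal Q$ has an $\epsilon$-net of size $(3H/\epsilon)^d$. So a net of cardinality $e^{O(d\iota)}$ approximates every $M_j$ to within one. By Markov's inequality and a union bound, all the $M_j$ are at most $\tau$ with probability $1-\delta$, provided $C_0$ is large. The bound on $M_1$ is (a).

**Part (b).** Acceptance and $M_2\le\tau$ give $\sum I\le48\tau$. Apply Cauchy–Schwarz over all transitions, writing $u\gamma^t|\Delta|=\sqrt I\cdot u\gamma^t\sqrt{\sigma_V^2+H|\Delta|}$. This gives

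$$
\hat X^2\le48\alpha(\hat Y+H\bar B\hat X),\qquad\text{so}\qquad\hat X\le\sqrt{48\alpha\hat Y}+48\alpha H\bar B .
$$

The bounds on $M_3$ and $M_4$ give $X\le2\hat X+2\alpha\bar BhH$ and $\hat Y\le2Y+2\alpha\bar B^2hH^2$. Combining these proves the bound on $X$.

Finally, if $\bar B=B$ then $u=|w|$. Otherwise $\mathbb E(|w|-u)\le\kappa/\bar B=\alpha\bar B$. Since $[|\Delta|]\le hH$, the first inequality follows. ∎

## Appendix B: Missing Proofs

### Proof of Proposition 1

Let $m=\mathbb E_{d_s}\Phi_c$, so that the left side of Definition 2 equals $H_cm$. We have $mm^\top\preceq\Sigma_s\preceq c^\dagger\Sigma$. Hence $m$ lies in the range of $\Sigma$ and $m^\top\Sigma^+m\le c^\dagger$.

Take $w=\Phi_c^\top\Sigma^+m$ on the support of $\mu$, and $w=0$ elsewhere. Then $\mathbb E[w\Phi_c]=m$, $\mathbb Ew^2\le c^\dagger$ and $|w|\le\sqrt{c^\dagger\Lambda}$.

Under the empirical condition, $\Sigma=\mathbb E\Sigma_{\mathcal D}\succeq\Sigma_s/(2c^\dagger)$. ∎

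### Proof of Lemma 1

Fix $s$ and its skill $z$. Let $T^*$ and $T^z$ be the one-step evaluation operators of $\pi^*$ and $z$. Put $W_c=V^*$ and $W_k=T^zW_{k+1}$, so that $0\le W_k\le H$. Telescoping along $\pi^*$ gives

$$
V^*(s)-W_0(s)=\sum_{k<c}\gamma^k\,\mathbb E_{\pi^*}\big[(T^*W_{k+1}-T^zW_{k+1})(s_k)\big]\le hH\varepsilon_\Omega .
$$

Also $V^*_\beta(s)\ge W_0(s)-\gamma^c\rho_\beta$. Therefore $\rho_\beta\le hH\varepsilon_\Omega+\gamma^c\rho_\beta$, and the claim follows from $hH_c=H$. ∎

### Proof of Lemma 2

At every $(s,a)$ we have $PV\le TV+1\le V(s)+|\Delta|+1$. With $G=H-V\in[0,H]$, this gives $G(s)^2-(PG)^2\le2H(1+|\Delta|)$. Since $(1-\gamma)PG^2\le H$,

$$
\sigma_V^2=1+PG^2-(PG)^2\le\gamma PG^2-G(s)^2+4H+2H|\Delta| .
$$

Take the discounted sum along a segment. In expectation, the first two terms telescope to at most $\gamma^cH^2$. The third sums to $4hH=4(1-\gamma^c)H^2$. ∎

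### Proof of Theorem 1

Work on the event of Lemma 4, and put

$$
\mathcal E=H\sqrt{\alpha\kappa H_c(H_c+b)}+\alpha\bar BH^2 .
$$

We have $\alpha\bar B=\min\{\alpha B,\sqrt{\alpha\kappa}\}$. So a large enough constant in (3) makes $\mathcal E/\varepsilon$ smaller than any prescribed absolute constant. It also gives $N\ge H^2/\varepsilon^2$.

For any $Q$ and $V$, with $\Delta=TV-Q$, telescoping gives

$$
V^*_\beta(s)-V(s)=\mathbb E^*_s\sum_{t\ge0}\gamma^t\big(Q(s_t,a_t)-V(s_t)+\Delta(s_t,a_t)\big). \tag{4}
$$

**Step 1: the envelope is valid.** Let $Q\in\mathcal Q_0$ and $w\in\mathcal W$. Since $u$ depends only on $(s_0,z)$, Lemma 2 gives $Y\le4\kappa H^2+2H\bar BX$. Insert this in Lemma 4(b) and solve for $X$:

$$
X\le CH\sqrt{\alpha\kappa}+C\alpha\bar BhH .
$$

Since $Q\le V_Q$, equation (4) and Lemma 3 give $V^*_\beta-V_Q\le C\mathcal E\le\varepsilon$. Hence $V_Q\ge V^*-b$ for all $Q\in\mathcal Q_0$.

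By Lemma 4(a), $Q^*\in\mathcal Q_0$. Its objective in the envelope step is at most $b$, so the objective of $\hat Q$ is at most $b$ as well. Taking $Q'=Q^*$ gives $V_{\hat Q}\le V^*+b$. Thus $|V_{\hat Q}-V^*|\le b$, and

$$
V^*-3b\le L\le(V^*_\beta-\varepsilon)_+\le V^*\le U\le V^*+2b. \tag{5}
$$

**Step 2: the critic is pessimistic.** Fix a start state $x$. Let $G_k$ be the value of following $\pi_k$ until it stops and then receiving $L$. By (5), $0\le G_k\le V^*$.

The Bellman equation reads $G_k=V_{k,TG_k}$, so $G_k\in\mathcal V$ and $(TG_k,G_k)$ is accepted. Also $V_{TG_k}\le V^*\le U$. Hence $TG_k$ is feasible for the critic, and $V_k(x)\le G_k(x)$.

**Step 3: the iterates have small variance.** Write $\operatorname{avg}$ for the average over $k\le K$. For $n$ actions and arbitrary gains in $[0,H]$, exponential weights with step size $H^{-1}\sqrt{8\ln n/K}$ has average regret at most $H\sqrt{\ln n/(2K)}$ (Cesa-Bianchi and Lugosi 2006, Theorem 2.2). So for all $s$ and all $a\in\mathcal A\cup\{\bot\}$,

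$$
\operatorname{avg}\big(Q_k(s,a)-V_k(s)\big)\le\frac1{2\sqrt N}\le\frac{\varepsilon}{2H}. \tag{6}
$$

Put $D_k=V^*+2b-V_k$. Since $0\le V_k\le U$ and $b\le2H$, we have $0\le D_k\le5H$. Taking $a=\bot$ in (6) and using (5) gives $\operatorname{avg}D_k\le6b$ at every state. Therefore, at every $(s,a)$,

$$
\operatorname{avg}\sigma_{V_k}^2\le2\sigma_{V^*}^2+2\operatorname{avg}PD_k^2\le2\sigma_{V^*}^2+60Hb .
$$

Apply Lemma 2 to $Q^*$, whose residual is zero, and use $H^2=hHH_c$. For every $w\in\mathcal W$ we get

$$
\operatorname{avg}\mathbb E\big[u^2[\sigma_{V_k}^2]\big]\le60\,\kappa hH(H_c+b). \tag{7}
$$

**Step 4: each option is good.** Average (4) over the pairs $(Q_k,V_k)$ at $s=x$. By (6), the terms $Q_k-V_k$ contribute at most $\varepsilon/2$.

Apply Lemma 3 to the single linear function $\operatorname{avg}(TV_k-Q_k)$, so that one weight serves all $k$. By Lemma 4(b), Jensen's inequality and (7), the residuals contribute at most

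$$
CH_c\Big(\sqrt{\alpha\kappa hH(H_c+b)}+\alpha\bar BhH\Big)=C\mathcal E\le\varepsilon/2 .
$$

Let $\bar G(x)=\operatorname{avg}G_k(x)$, computed from the iterates for $x$. Step 2 now gives $\bar G(x)\ge V^*_\beta(x)-\varepsilon$. This holds for every $x$. Since $\bar G\ge0$, (5) gives $\bar G\ge L$.

**Step 5: restarting earns the stopping payoff.** Let $t_\bot$ be the time of the first stop. Then

$$
V^{\hat\pi}(x)=\bar G(x)+\mathbb E_x\big[\gamma^{t_\bot}(V^{\hat\pi}-L)(s_{t_\bot})\big].
$$

Softmax policies give positive probability to real actions. So $\hat\pi$ is well defined, and $q=\max_x\mathbb E_x\gamma^{t_\bot}<1$.

If $m=\min_x(V^{\hat\pi}-L)(x)$ were negative, the display would give $m\ge qm>m$. Hence $V^{\hat\pi}\ge L$, and the display then gives $V^{\hat\pi}\ge\bar G\ge V^*_\beta-\varepsilon$. ∎

### Proof of Corollary 1

Condition (3) holds with

$$
\varepsilon=CH\sqrt{H_c(H_c+\rho)\kappa d\iota/N}+CH^2(B+\kappa H_c)d\iota/N .
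$$

If this exceeds $H$, then $\mathrm{SubOpt}\le\varepsilon$ for every policy. Otherwise Theorem 1 gives $\mathrm{SubOpt}\le\rho+\varepsilon$. In both cases, conclude with
$$CH\sqrt{H_c\rho\kappa d\iota/N}\le\rho+C^2H^2H_c\kappa d\iota/N .\qquad∎$$

### Proof of Theorem 2

**Instances.** Let $m=\lfloor(d-4)/2\rfloor\ge d/8$ and $\theta=15\varepsilon/H^2\le1/(2H)$. The parameters $p\le1/(4h)$, $\lambda>0$ and $q\le1/(10m)$ are chosen below.

Instances are indexed by $v\in\{\pm1\}^m$. The initial state is *live*. The only other state, *dead*, is absorbing, with reward $0$ and feature $e_{\rm dead}$. The following actions at *live* have distinct basis vectors as features.

| Action | Feature | Reward | Probability of death |
|---|---|---|---|
| $a_0$ | $e_0$ | $0$ | $0$ |
| $a_1$ | $e_1$ | $1/2$ | $0$ |
| $a_2$ | $e_2$ | $0$ | $p$ |
| probe $(j,\sigma)$, with $j\le m$ and $\sigma=\pm1$ | $e_{j,\sigma}$ | $0$ | $p+(\theta/\lambda)\mathbf 1\{\sigma\ne v_j\}$ |

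There are also *main actions* $y\in\{\pm1\}^m$, with features

$$
\Phi(y)=2e_1-e_0+\frac\lambda m\sum_j(e_{j,y_j}-e_2).
$$

The coefficients sum to one. By linearity, $y$ has reward $1$ and death probability $\theta\,\mathrm{Ham}(y,v)/m$, where $\mathrm{Ham}$ is Hamming distance. This is a linear MDP of dimension $2m+4\le d$.

There is one skill for each action, which repeats that action. Repeating $v$ earns $H$, so $\rho_\beta=0$. The law $\mu$ gives mass $1/5$ to each of $a_0,a_1,a_2$ and mass $q$ to each probe, all started at *live*. The remaining mass, at least $1/5$, starts at *dead* with a fixed skill.

**Coverage.** Put $n=\sum_{t<c}\gamma^t(1-p)^t$. Since $\sum_{t<c}t\gamma^t\le h^2$, we have $n\ge h-ph^2\ge h/2$. For skills started at *live*,

$$
h\Phi(v)=2\Phi_c(a_1)-\Phi_c(a_0)+\frac{\lambda h}{mn}\sum_j\big(\Phi_c(j,v_j)-\Phi_c(a_2)\big).
$$

Dividing each coefficient by its mass under $\mu$ gives a weight for the state *live* with

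$$
\mathbb Ew^2\le25+\frac{6\lambda^2}{mq},\qquad|w|\le\max\Big\{10,\frac{2\lambda}{mq}\Big\}. \tag{8}
$$

For *dead*, a weight of size at most $5$ suffices. In both cases $\Sigma_s$ is the outer product of $\mathbb E[w\Phi_c]$ with itself. So $\mathbb Ew^2\le\kappa$ also gives $\Sigma_s\preceq\kappa\Sigma$, by Cauchy–Schwarz.

**Reduction to estimation.** A policy amounts to a random sequence of actions, played while it is alive. Replace every non-main action by a fixed main action. Each replacement gains reward at least $1/2$ and loses at most $\theta H\le1/2$ in continuation value. So we may assume that the sequence $(y_t)$ has only main actions.

Survival to time $t$ then has probability at least $(1-\theta)^t$, and

$$
\mathrm{SubOpt}\ge\gamma H\theta\sum_{t\ge0}\big(\gamma(1-\theta)\big)^t\,\frac{\mathbb E_{\hat\pi}\mathrm{Ham}(y_t,v)}m\ge\frac{H^2\theta}3\,\ell=5\varepsilon\ell .
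$$

Here $\ell\in[0,1]$ is the mean of $\mathrm{Ham}(y_t,v)/m$, given the learned policy, when $t$ is drawn with probability proportional to $(\gamma(1-\theta))^t$. We used $\gamma\ge1/2$ and $\sum_t(\gamma(1-\theta))^t\ge2H/3$.

Suppose the data laws of any two instances at Hamming distance one are within total variation $1/5$. Assouad's lemma (Tsybakov 2009, Theorem 2.12) then says that every estimator has expected normalized Hamming error at least $2/5$ for some $v$. Apply it to the estimator $y_t$. For that $v$, we have $\ell>1/5$, and hence $\mathrm{SubOpt}>\varepsilon$, with probability at least $1/4$.

It remains to secure the total variation bound. Neighboring data laws differ only on two probes.

**Family (i).** Take $p=1/(4h)$, $\lambda=\sqrt\kappa/20$ and $q=1/(10m)$. By (8), the weights are admissible.

The probes' death probabilities lie in $[p,3/4]$. One live step of a differing probe therefore has KL divergence at most $4(\theta/\lambda)^2/p$. A probe segment has at most $1/p$ live steps in expectation. So the total divergence is at most

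$$
\frac{8Nq\theta^2}{\lambda^2p^2}=\frac{5120\,Nh^2\theta^2}{m\kappa}.
$$

By Pinsker's inequality, the total variation is at most $1/5$ when $N\le d\kappa H^2H_c^2/(C\varepsilon^2)$.

**Family (ii).** Take $p=0$, $\lambda=\theta$ and

$$
q=\max\Big\{\frac{2\theta}{mB},\frac{8\theta^2}{m\kappa}\Big\}\le\frac1{10m}.
$$

By (8), the weights are again admissible. The total variation is at most $2qN$. This is at most $1/5$ when $N\le(d/C)\min\{BH^2/\varepsilon,\kappa H^4/\varepsilon^2\}$.

Using the family with the larger threshold proves the theorem. ∎

### Proof of Proposition 2

Use the construction of Theorem 2 with $m=1$, $p=0$, $\lambda=\theta=1/(2H)$ and $q=1/(10N)$. Let $k$ be a large absolute constant.

Add a state *gate*, at which every action has feature $e_0/k+(1-1/k)e_{\rm dead}$. Start the two probe skills at *gate* instead of *live*, with mass $kq$ each. Each probe still reaches *live* with probability $q$ per segment. So the two data laws are within total variation $2qN=1/5$, and the reduction above gives item 3.

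Let $\|x\|$ be the least $a\ge0$ with $xx^\top\preceq a^2\Sigma$. This is a norm on the range of $\Sigma$, and $\|\Phi_c(s,z)\|\le\mu(s,z)^{-1/2}$. In particular, $he_0$, $he_1$, $he_2$ and $he_{\rm dead}$ have norm at most $\sqrt5$. The safe probe satisfies

$$
\Phi_c(\mathit{gate},(1,v))=\frac1{kh}\,he_0+\frac{h-1}{kh}\,he_{1,v}+\Big(1-\frac1k\Big)he_{\rm dead}.
$$

Since $h\ge3/2$, this gives $\|he_{1,v}\|\le C\sqrt N$, and so $\|h\Phi(v)\|\le C\sqrt N/H$.

Every skill feature visited by $\pi^*_\beta$, from any state, is a convex combination of $h\Phi(v)$, $he_0$ and $he_{\rm dead}$. Hence $\Sigma_s\preceq(CN/H^2)\Sigma$ for all $s$.

Each of the six support points of $\mu$ has expected count at least $k/10$. For large $k$, Chernoff's bound gives $\Sigma_{\mathcal D}\succeq\Sigma/2$ with probability at least $19/20$. This proves item 1 with $c^\dagger=CN/H^2$.

Finally, $H_c\le2$, and the factor hidden in (1) is $C\sqrt{\ln(4dNH/\delta)}$. The two terms of (1) are therefore $O(\sqrt{\ln H})$ and $O(1/H)$, which is item 2. ∎

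### Proof of Theorem 3

**Instances.** Put $\theta=5\varepsilon/\rho\le1/10$ and $\lambda=H\sqrt\kappa/10\ge1$. The four instances are indexed by $(i,v)\in\{1,2\}\times\{\pm1\}$.

The states are the initial state $o$, two states $x_\sigma$ with $\sigma=\pm1$, and absorbing states *win* and *dead*. The last two have rewards $1$ and $0$ and features $e_{\rm win}$ and $e_{\rm dead}$. Put $\bar e=(e_{\rm win}+e_{\rm dead})/2$. The actions are as follows.

- At $x_{\pm1}$, *toss $j$*, for $j\in\{0,1,2\}$, has feature $e_j$ and reward $0$. It leads to $x_\sigma$ with probability $\frac12-\sigma v(\theta/\lambda)\mathbf 1\{j=3-i\}$.
- At $x_\sigma$, *exit* has feature $\bar e+\sigma e_*$ and reward $1/2$. It leads to *win* with probability $\frac12+\sigma v\rho/(2\gamma H)$, and otherwise to *dead*. Its value is $(H+\sigma v\rho)/2$.
- At $o$, action $j\in\{1,2\}$ has feature $e_0+\lambda(e_j-e_0)$ and reward $0$. It leads to $x_\sigma$ with probability $\frac12-\sigma v\theta\mathbf 1\{j\ne i\}$.

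This is a linear MDP of dimension six.

From $o$, the skills are "play $j$, then exit". From $x_{\pm1}$, they are "toss $0$, then exit" and "toss $j$ throughout". Duplicates are added so that all states have the same numbers of actions and skills.

At $o$ and $x_{\pm1}$ we have $V^*_\beta=\gamma H/2$ and $V^*\le(H+\rho)/2$. Hence $\rho_\beta\le(1+\rho)/2\le\rho$.

**Coverage.** Let $\mu$ be uniform on five points: the three skills "toss $j$ throughout" started at $x_1$, and the two absorbing states. Their skill features are $he_0,he_1,he_2,he_{\rm win},he_{\rm dead}$.

The total discounted feature of $\pi^*_\beta$ is $e_0+\lambda(e_i-e_0)+\gamma H\bar e$ from $o$, and $e_0+\gamma H\bar e$ from $x_{\pm1}$. From the absorbing states it is $He_{\rm win}$ or $He_{\rm dead}$. So weights of size at most $\max\{5,5\lambda/H\}\le\sqrt\kappa$ suffice.

**No policy succeeds in all four instances.** Fix a policy and draw $(i,v)$ uniformly. Exiting from $x_\sigma$ at time $t$ has conditional expected return

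$$
\gamma^t\big(H+\rho\,\mathbb E[\sigma v\mid\text{history}]\big)/2 .
$$

At $t=1$, the conditional expectation equals $-\theta$ for either first action.

For $t\ge2$ and fixed $i$, the likelihood ratio of $v=1$ to $v=-1$ is a product of $t$ factors. Each lies between $(1-2\theta)/(1+2\theta)$ and its inverse. Therefore
$$|\mathbb E[v\mid\text{history}]|\le\tanh\big(t\operatorname{artanh}2\theta\big)\le2\theta t.$$
Since $\rho\theta\le1/10$ and $\gamma^{1-t}\ge1+(t-1)/H$, for $t\ge2$ we have

$$
\gamma^{1-t}(H-\rho\theta)\ge H-\rho\theta+\tfrac{t-1}2\ge H+2\rho\theta t .
$$

So a later exit is no better than an immediate one, and never exiting earns zero. The average return over the four instances is thus at most $\gamma(H-\rho\theta)/2$. Since $\gamma\ge1/2$, this is less than $V^*_\beta(o)-\varepsilon$. Hence the policy has offline error above $\varepsilon$ in at least one instance.

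**Indistinguishability.** Let $P_0$ be the data law when all tosses are fair. Under $P_0$, the learner's output fails in some fixed instance with probability at least $1/4$.

The data law of that instance has KL divergence at most $4Nc\theta^2/\lambda^2$ from $P_0$. Since $c\le2h$, the assumed bound on $N$ makes this at most $1/32$. By Pinsker's inequality, the total variation is at most $1/8$. So the learner fails in that instance with probability at least $1/8$. ∎
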